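# The Cost of Price Insensitivity in Online Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When buyers maximize quasi-linear utility, posted prices can match the best online algorithm. Kroll and Reiffenhäuser study buyers who maximize value minus $\sigma$ times payment, subject to a return-on-spend constraint. They show that without budgets this costs at most a factor $2-\sigma$. We ask how far this factor can be lowered.

For budget-free buyers of sensitivity at least $\sigma\in(0,1)$, we lower it to $1/\alpha(\sigma)$, where $\alpha(\sigma)$ solves an explicit equation. In large markets this is the exact optimal ratio of item prices, even if they are dynamic, personalized and randomized. For arbitrary pricing rules, the optimal factor is $2-\sigma-(2+o(1))(1-\sigma)^{3/2}$ as $\sigma\to1$, so the known bound is tight to first order.

For stochastic objectives we obtain an exact answer over all pricing rules. Suppose that each buyer, given her budget-capped valuation, fails to be a budget-free utility maximizer with probability at most $\pi\in(0,1)$. Then the optimal factor is $1/(1-\pi^{1/(1-\pi)})$.

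## 1 Introduction

### 1.1 Background and Motivation

In an online auction, buyers with independent valuations from known distributions arrive one at a time. The seller serves each buyer before seeing the next. If buyers maximize value minus payment, incentives cost nothing in this model: charging each outcome the future welfare it destroys reproduces the optimal online algorithm [CC23, BHK+24].

Automated bidders often care less about payments. Kroll and Reiffenhäuser [KR26] give each agent a random *price sensitivity* $\sigma\in[0,1]$. The agent maximizes value minus $\sigma$ times payment, and never pays more than her value or her budget. The cases $\sigma=1$ and $\sigma=0$ are utility maximizers and value maximizers.

The central quantity in [KR26] is the factor $2-\sigma_{\min}$. Here $\sigma_{\min}$ is the least possible sensitivity, and is set to $0$ if there are budgets. Their utility-bounded prices deteriorate by at most this factor. In particular, the opportunity-cost prices stay within $2-\sigma_{\min}$ of the optimal online algorithm [KR26, Theorem 3.3 and Lemma 4.6].

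Two questions remain. First, the lower bounds of [KR26] concern one family of item prices, so other prices might lose much less. Second, the factor depends only on the support of the sensitivities. It therefore does not distinguish a rare value maximizer from a market full of them.

### 1.2 Our results

The *loss* of a class of instances is the worst-case ratio between the welfare of the optimal online algorithm and that of the best pricing rule. Type distributions have finite support throughout.

**Item Prices.** For $\sigma\in(0,1)$, let $\alpha=\alpha(\sigma)$ be the unique root in $(\sigma,1)$ of
$$\int_{\sqrt{\sigma\alpha}}^{\alpha}\frac{t^2-\sigma\alpha}{t(1-t)}\,dt=(1-\sigma)(1-\alpha).\tag{1}$$
We have $1/\alpha<2-\sigma$ for every such $\sigma$.

**Theorem 1.1** (Informal version of Corollary 3.4 and Theorem 4.2). *Let agents be budget-free with sensitivities in $[\sigma,1]$.*

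1. *In every allocation problem, some dynamic pricing rule obtains an $\alpha$ fraction of the optimal online welfare.*
2. *In large markets, anonymous random item prices obtain an $\alpha-o(1)$ fraction of the prophet's welfare.*
3. *No item pricing rule guarantees a larger fraction of either benchmark. This holds already in large markets with identical items and i.i.d. concave valuations.*

For subadditive auctions, [KMRS26, Theorem 1.1] shows that the optimal online algorithm obtains a quarter of the prophet's welfare. With [KR26] this gives the posted-price ratio $4(2-\sigma)$. Part 1 improves it to $4/\alpha(\sigma)$.

**Arbitrary Pricing Rules.** Our second lower bound allows any price for any bundle.

**Theorem 1.2** (Informal version of Theorem 4.4). *For budget-free agents with sensitivities in $[\sigma,1]$, the loss lies between $1+\frac{1-\sigma}{1+2\sqrt{1-\sigma}}$ and $1/\alpha(\sigma)$. As $\sigma\to1$, both bounds equal*
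$$2-\sigma-(2+o(1))(1-\sigma)^{3/2}.$$

So no pricing rule improves $2-\sigma$ to first order, and the best possible improvement is determined to leading order. We do not determine the exact loss of arbitrary rules at a fixed $\sigma\in(0,1)$. The following rounded values show the remaining gap.

| $\sigma$ | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|
| Upper bound of [KR26] | 1.750 | 1.500 | 1.250 | 1.100 |
| $1/\alpha(\sigma)$, exact for item prices in large markets | 1.380 | 1.254 | 1.139 | 1.064 |
| Lower bound for all pricing rules | 1.275 | 1.207 | 1.125 | 1.061 |

**Stochastic Objectives.** The worst-case bound of [KR26] is $2$ in the setting of the next theorem.

**Theorem 1.3** (Informal version of Theorem 5.1). *Let $\pi\in(0,1)$. Suppose that each agent, conditional on her budget-capped valuation, is a budget-free utility maximizer with probability at least $1-\pi$. Then the loss is exactly $1/(1-\pi^{1/(1-\pi)})$.*

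For example, the loss is $4/3$ at $\pi=1/2$.

We also treat budget-free agents whose sensitivities follow an arbitrary law, independently of their valuations. The loss is then $1+\Theta(\kappa)$, where $\kappa$ is the Ky Fan distance between the sensitivity and the constant $1$ (Theorem 5.2). Neither the minimum nor the mean sensitivity determines its order.

**Techniques.** An insensitive agent can keep upgrading her purchase until its price equals its value. Our upper bounds divide opportunity costs by a random factor, and a potential function tracks the upgrades as this factor grows.

The matching lower bound for item prices uses the value $q^\sigma$ for quantity $q$. At any per-unit price, an agent with this valuation and sensitivity $\sigma$ spends exactly her value. Mixing many scales of $q$ makes non-uniform item prices useless.

### 1.3 Further Related Work

**Prophet inequalities.** Item prices are 2-competitive for XOS utility maximizers [FGL15], and [DFKL20] extends this approach to other constraints. With large supply, item prices become nearly optimal for utility maximizers. See [Hua26] for this and for the limits of static prices. Our large-market argument uses the standard ex-ante relaxation and concentration [Ala14, Hua26].

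**Autobidding.** Before [KR26], ratio 4 was known for XOS value maximizers [DMZ22] and for XOS utility maximizers with budgets [FLP19]. For first-price auctions, [CKK+25] bounds the price of anarchy as a function of the sensitivities. For revenue from mixed bidders, see [JS26]. We know of no earlier bound that improves $2-\sigma$ at intermediate sensitivities.

**Random scaling and delegation.** Integrating a utility maximizer's demand along randomly scaled prices appears in [BBM08, CTT19]. Our densities are relatives of the density proportional to $1/(1-t)$ in the smoothness proof of [ST13]. The unit-demand instances combine nested demands, as in [KVV90], with the conflict of interest in delegated project choice [AV10].

## 2 Preliminaries

**Problem Formulation.** We use the model of [KR26]. Agents $1,\dots,n$ arrive in this order. Agent $i$ has a finite outcome set containing $\emptyset$. A feasible outcome profile stays feasible when any outcome is replaced by $\emptyset$.

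A type consists of a valuation $v_i\ge0$ with $v_i(\emptyset)=0$, a budget $B_i\in(0,\infty]$, and a sensitivity $\sigma_i\in[0,1]$. Types are independent across agents and have known, finitely supported distributions. We write $\hat v_i=\min\{v_i,B_i\}$. *Welfare* means the expected sum of the capped values $\hat v_i$, that is, liquid welfare.

**Posted Price Mechanisms.** The seller posts to agent $i$ a price $p(x)\in[0,\infty]$ for each outcome. The empty outcome is free, and infeasible outcomes have infinite price. Prices may depend on the instance, on $i$, on the history and on random coins. They may not depend on the types of agents $i,\dots,n$.

An outcome is *affordable* if $p(x)\le\hat v_i(x)$. The agent chooses an affordable outcome maximizing $v_i(x)-\sigma_ip(x)$. Ties are broken by an arbitrary fixed rule that depends on her type and the prices.

*Item prices* are additive over the items of a bundle. Identical copies may have different prices.

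**Benchmarks.** Let $\mathrm{ON}$ be the welfare of the optimal online algorithm, which sees each type on arrival. Let $\mathrm{OPT}\ge\mathrm{ON}$ be the welfare of the prophet, who sees all types in advance. Write $W(p)$ for the welfare of a pricing rule $p$. The loss of a class is the supremum over its instances of $\inf_p\mathrm{ON}/W(p)$.

**Large Markets.** A *$(g,b,d)$-market* has $g$ goods with at least $b$ copies each. Valuations are monotone, and copies of a good beyond the $d$-th add no value. Complements are allowed. A market is *large* when $b/(d\ln 2g)\to\infty$.

**Costs and Gains.** A *cost function* is a nonnegative function $c$ on outcomes with $c(\emptyset)=0$. The *gain* from an agent who chooses $z$ is $\hat v(z)-c(z)$.

The following calculus facts are proved in Appendix A.

**Lemma 2.1.** *For $\sigma\in(0,1)$, equation (1) has a unique root $\alpha\in(\sigma,1)$, and $1/\alpha<2-\sigma$. As $\sigma\to1$,*
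$$1/\alpha=2-\sigma-(2+o(1))(1-\sigma)^{3/2}.$$

## 3 Approximation Guarantees

### 3.1 Scaled Prices

We first reduce the upper bounds to an inequality about one agent.

**Definition 3.1.** Let $a\in(0,1]$. A random variable $\theta\in(0,1]$, independent of the types, is *$a$-good* for an instance if the following holds. For every agent, every set $Y\ni\emptyset$ of offered outcomes and every cost function $c$, her choice $z_\theta$ at prices $c/\theta$ satisfies
$$\mathbb E[\hat v(z_\theta)-c(z_\theta)]\ge\mathbb E\Big[\max_{y\in Y}\big(a\hat v(y)-c(y)\big)\Big].$$

**Theorem 3.2.** *Suppose that an instance admits an $a$-good $\theta$.*

1. *Some deterministic pricing rule has welfare at least $a\,\mathrm{ON}$.*
2. *Let $\eta\in(0,1/2]$, and suppose the instance is a $(g,b,d)$-market with $b\ge8d\eta^{-2}\ln(g/\eta)$. Then an item pricing rule has welfare at least $(1-\eta)^2a\,\mathrm{OPT}$. While stock lasts, this rule gives each agent an independent draw from one fixed distribution over price vectors.*

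*Proof.* (1) Let $L_i(\mathbf x)$ be the optimal online welfare from agents $i,\dots,n$, given earlier outcomes $\mathbf x$. Thus $L_{n+1}=0$ and
$$L_i(\mathbf x)=\mathbb E\max_y\,[\hat v_i(y)+L_{i+1}(\mathbf x,y)],$$
where $y$ ranges over feasible extensions. Put
$$c(y)=a\big(L_{i+1}(\mathbf x,\emptyset)-L_{i+1}(\mathbf x,y)\big).$$
This is nonnegative by downward closure. By goodness, for some value $t$ of $\theta$ the choice $z$ at prices $c/t$ satisfies
$$\mathbb E[\hat v_i(z)+aL_{i+1}(\mathbf x,z)]\ge aL_i(\mathbf x).$$
Post these prices. Taking expectations over histories and summing over $i$ gives welfare at least $aL_1=a\,\mathrm{ON}$.

(2) Ignore the stock for now, and offer every agent $d$ copies of each good at per-copy prices $p\in\mathbb R_{\ge0}^g$. Let $w(p)$ be the resulting welfare and $x(p)\in\mathbb R^g$ the expected total purchases. There are finitely many pairs $(w(p),x(p))$. Add the pair $(0,0)$, which corresponds to offering nothing.

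Let $\mathcal K$ be the polyhedron of all $(w,x)$ for which some mixture of these pairs has welfare at least $w$ and purchases at most $x$. Let $\bar y$ be the prophet's expected total allocation. We may assume that the prophet gives each agent at most $d$ copies of each good.

We claim that $(a\,\mathrm{OPT},\bar y)\in\mathcal K$. Otherwise, separation gives $\lambda\ge0$ and $c\in\mathbb R^g_{\ge0}$ with
$$\lambda a\,\mathrm{OPT}-c\cdot\bar y>\sup_{(w,x)\in\mathcal K}(\lambda w-c\cdot x)\ge0.$$
Then $\lambda>0$, and we normalize to $\lambda=1$. Summing Definition 3.1 over the agents gives
$$\mathbb E[w(c/\theta)-c\cdot x(c/\theta)]\ge a\,\mathrm{OPT}-c\cdot\bar y,$$
a contradiction.

Now offer each agent nothing with probability $\eta$, and otherwise an independent draw from the mixture given by the claim. Stop selling once some good has fewer than $d$ copies left.

Consider a good with $b_j$ copies. If the stock is ignored, its purchases are independent, lie in $[0,d]$, and have total mean at most $(1-\eta)b_j$. Since $d\le\eta b_j/2$, this good stops the sale only if its purchases exceed $(1-\eta/2)b_j$. By a Chernoff bound, this has probability at most $\exp(-\eta^2b_j/(8d))\le\eta/g$.

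Each agent is therefore reached with probability at least $1-\eta$. This event is independent of her type and her draw, so the bound follows. ∎

### 3.2 Intermediate Sensitivities

Fix $\sigma\in(0,1)$. Put $\alpha=\alpha(\sigma)$ and $s=\sqrt{\sigma\alpha}$, so that $\sigma<s<\alpha$. Define
$$h(t)=\begin{cases}\dfrac{(1-s)^2}{(1-\sigma)(1-t)},&0\le t\le s,\\[2ex]\dfrac{t-s^2}{(1-\sigma)t},&s\le t\le\alpha.\end{cases}$$
This function is continuous, positive and increasing, and $h(\alpha)=1$. It satisfies
$$h'(t)\le\frac{h(t)}{1-t}\qquad\text{and}\qquad(1-\sigma)\,t\,(1-h(t))\le\sigma(\alpha-t).\tag{2}$$
The first inequality is an equality on $[0,s]$, and reduces to $s^2\le t^2$ on $[s,\alpha]$. The second is an equality on $[s,\alpha]$, and reduces to $(t-s)^2\ge0$ on $[0,s]$.

Writing $I$ for the integral in (1), we also have
$$\int_0^\alpha\frac{h(t)}{1-t}\,dt=\frac{s(1-s)}{1-\sigma}+\frac{I+\alpha-s}{1-\sigma}=\alpha+\frac{I}{1-\sigma}=1.\tag{3}$$
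Hence $h(t)/(1-t)$ is a probability density on $(0,\alpha)$.

**Lemma 3.3.** *If $\theta$ has this density, then it is $\alpha$-good whenever all agents are budget-free with sensitivities in $[\sigma,1]$.*

*Proof.* Fix a valuation $v$, a sensitivity $\gamma\in[\sigma,1]$ and a cost function $c$. At prices $c/t$, the agent maximizes $tv(x)-\gamma c(x)$ subject to $c(x)\le tv(x)$. Let $V(t)$ and $C(t)$ be the value and cost of her choice.

Among the maximizers of $\alpha v-c$, let $y$ have the least value. The gain is never negative, so we may assume that $\alpha v(y)-c(y)>0$.

**Step 1: the path of choices.** The function $V$ is nondecreasing. Suppose instead that $t<t'$ and $V(t')<V(t)$. The choice at $t$ is affordable at $t'$, so
$$\gamma\big(C(t)-C(t')\big)\ge t'\big(V(t)-V(t')\big)>t\big(V(t)-V(t')\big).$$
Since $\gamma\le1$ and $C(t)\le tV(t)$, this gives $C(t')\le tV(t')$. So the choice at $t'$ is affordable at $t$ and strictly better there, a contradiction.

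There are finitely many outcomes. Hence there are points $0=t_0<\dots<t_{k+1}=\alpha$ such that $(V,C)$ is a constant $(V_j,C_j)$ on each interval $(t_j,t_{j+1})$. Affordability gives $C_j\le t_jV_j$. Set $V_{-1}=C_{-1}=0$. For every outcome $x$ and every $j\le k$:

- **(A)** If $c(x)\le t_jv(x)$, then $\gamma(C_j-c(x))\le t_j(V_j-v(x))$.
- **(B)** If $v(x)\ge V_{j-1}$, then $c(x)-C_{j-1}\ge t_j(v(x)-V_{j-1})$.

Statement (A) is optimality just after $t_j$.

For (B), if $c(x)\ge t_jv(x)$, subtract the inequality $C_{j-1}\le t_jV_{j-1}$. Otherwise $j\ge1$ and $x$ is affordable just before $t_j$. Optimality there gives $\gamma(c(x)-C_{j-1})\ge t_j(v(x)-V_{j-1})\ge0$, and (B) follows from $\gamma\le1$.

**Step 2: a potential.** For real $V$ and $C$, define the linear form
$$\Psi_t(V,C)=(\alpha-t)V+(1-h(t))(tV-C)=\alpha V-C+h(t)(C-tV).$$
It has two properties.

- **(P)** If $V\ge0$ and $\gamma C\le tV$, then $\Psi_t(V,C)\ge0$.
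- **(Q)** If $C\ge tV$, then $\Psi_t(V,C)\ge\alpha V-C$.

For (P), note that $C\le tV/\sigma$ and apply the second inequality in (2). Property (Q) follows from $h\ge0$.

Moreover, $\Psi_\alpha=0$ and $-\partial_t\Psi_t(V,C)=hV+h'\cdot(tV-C)$. Write $V-C=(1-t)V+(tV-C)$. Using $tV(t)\ge C(t)$ and the first inequality in (2), we obtain
$$\mathbb E[V(\theta)-C(\theta)]\ge\int_0^\alpha\big(hV+h'\cdot(tV-C)\big)\,dt=\sum_{j=0}^k\Psi_{t_j}(V_j-V_{j-1},\,C_j-C_{j-1}).\tag{4}$$

**Step 3: splitting the path at $y$.** We have $V_k\ge v(y)$. Indeed, $y$ is affordable just before $\alpha$. If $V_k<v(y)$, optimality there gives
$$c(y)-C_k\ge\gamma\big(c(y)-C_k\big)\ge\alpha\big(v(y)-V_k\big).$$
Then the last choice also maximizes $\alpha v-c$ and has smaller value than $y$, a contradiction.

Let $j$ be the first index with $V_j\ge v(y)$. Then
$$\alpha v(y)-c(y)\ge\alpha V_j-C_j\ge(\alpha-t_j)V_j\ge(\alpha-t_j)v(y),$$
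so $c(y)\le t_jv(y)$. By linearity, the $j$-th term of (4) equals
$$\Psi_{t_j}\big(v(y)-V_{j-1},\,c(y)-C_{j-1}\big)+\Psi_{t_j}\big(V_j-v(y),\,C_j-c(y)\big).$$
The second part and all later terms of (4) are nonnegative, by (A) and (P). Apply (B) and (Q) to the first part and to all earlier terms. The resulting lower bounds telescope to $\alpha v(y)-c(y)$. ∎

**Corollary 3.4.** *For budget-free agents with sensitivities in $[\sigma,1]$, both conclusions of Theorem 3.2 hold with $a=\alpha(\sigma)$.*

## 4 Lower Bounds for Combinatorial Auctions

We say that a class of rules *cannot beat* $a$ if the following holds for every $\eta>0$. There are $g$ and $d$, and $(g,b,d)$-markets with i.i.d. agents and arbitrarily large $b$, in which every rule of the class has welfare at most $(a+\eta)\mathrm{ON}$. Such a bound also holds against the prophet.

**Lemma 4.1.** *Fix finitely many goods with additive costs $c_j\ge0$, a type distribution with bounded demands, and a target bundle for each type. Let $\mathcal V>0$ and $\mathcal C$ be the expected capped value and cost of the target. Suppose that every price list from some class, on any stock, yields expected gain at most $\mathcal G$. Then rules posting such lists cannot beat $(\mathcal C+\mathcal G)/\mathcal V$.*

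*Proof.* Take $n$ i.i.d. agents. Supply $\lceil n\bar y_j+n^{2/3}\rceil$ copies of good $j$, where $\bar y$ is the expected target. By Chebyshev's inequality, all targets fit with probability $1-o(1)$. Hence $\mathrm{ON}\ge n\mathcal V-o(n)$.

Under a pricing rule, each agent's type is independent of her price list, so the expected total gain is at most $n\mathcal G$. The items sold have total cost at most $n\mathcal C+o(n)$. Welfare is the sum of these two quantities. ∎

The ratio in Lemma 4.1 is unchanged by a common scaling. We may therefore give types unnormalized weights instead of probabilities.

### 4.1 Item Prices

**Theorem 4.2.** *Let $\sigma\in(0,1)$. Item pricing rules cannot beat $\alpha(\sigma)$. This holds with one good, budget-free agents of sensitivity exactly $\sigma$, and valuations that are concave in the number of items.*

*Proof.* Each item has cost $1$. Define
$$w(t)=t^{\sigma/(1-\sigma)},\qquad q(t)=t\,w(t),\qquad G(t)=(1-t)\,w(t).$$
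At $q=q(t)$, the function $q^\sigma$ has value $w(t)$ and slope $\sigma/t$, and $q^\sigma-q=G(t)$. The function $G$ is strictly decreasing on $[\sigma,1]$.

**The instance.** Fix an equally spaced grid $s=r_0<r_1<\dots<r_J=\alpha$. Define functions $u_0,\dots,u_J$ as follows. All of them vanish at $0$ and equal $1$ on $[1,\infty)$. For $0<q\le1$,
$$u_j(q)=\min\{q/r_j,\;q^\sigma\}\quad(j\ge1),\qquad u_0(q)=\begin{cases}(1-\sigma)w(s)+\sigma q/s,&q\le q(s),\\ q^\sigma,&q\ge q(s).\end{cases}$$
Each $u_j$ is concave and nondecreasing, and equals $q^\sigma$ on $[q(r_j),1]$. The suprema $S_j=\sup_q(u_j(q)-q)$ are
$$S_0=(1-\sigma)w(s),\qquad S_j=G(r_j)\quad(j\ge1).$$
They satisfy $1\ge S_0>S_1>\dots>S_J>0$. Put $F_j=1/S_j$, $F_{-1}=0$ and $f_j=F_j-F_{j-1}$.

Take large integers $K$ and $T$, and put $\lambda_k=K^k$. For $0\le j\le J$ and $1\le k\le T$, type $(j,k)$ values $m$ items at $\lambda_ku_j(m/\lambda_k)$. Its weight is $f_j/(T\lambda_k)$. Its target is one item if $j=0$, and $\lceil\lambda_kq(r_j)\rceil$ items otherwise. As $K\to\infty$, uniformly in $T$,
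$$\mathcal V\to V^*:=1+\sum_{j\ge1}f_jw(r_j),\qquad\mathcal C\to C^*:=\sum_{j\ge1}f_jr_jw(r_j).$$

**Bounding the gain.** Sort the posted item prices as $p_1\le p_2\le\cdots$, padding the list with $\infty$. The numbers
$$\theta_k=\min\{1,\,1/p_{\lambda_k}\},\qquad 0\le k\le T,$$
are nonincreasing and lie in $[0,1]$. Fix $\delta>0$ with $2\delta$ smaller than the grid spacing. Call a scale $k\ge1$ *flat* if $\theta_{k-1}-\theta_k\le\delta$. At most $1/\delta$ scales are not flat.

The *normalized gain* of type $(j,k)$ is its gain divided by $\lambda_k$. Let $\Gamma_k$ be the sum over $j$ of $f_j$ times this normalized gain. The total weighted gain is $\frac1T\sum_k\Gamma_k$, and always $\Gamma_k\le F_J$.

Fix a flat scale $k$. Let $\ell$ be the largest $j\ge1$ with $r_j\le\theta_{k-1}+\delta$, or $0$ if there is none.

*Types with $j>\ell$.* Every item after the $\lambda_{k-1}$ cheapest has price at least $1/(r_j-\delta)$. If such a type can afford $m$ items, then
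$$\frac{m-\lambda_{k-1}}{r_j-\delta}\le\frac m{r_j}.$$
Her value is therefore at most $m/r_j\le\lambda_{k-1}/\delta$, and her normalized gain is at most $1/(K\delta)$.

*Types with $j\le\ell$.* If $\ell=0$, they contribute at most $f_0S_0=1$ to $\Gamma_k$. Otherwise put $t=r_\ell-2\delta$, so that $r_{\ell-1}<t<r_\ell$. Flatness gives $\theta_k\ge t$. Hence each of the $\lambda_k$ cheapest items has price at most $1/t$.

We claim that a type with $j<\ell$ buys more than $\lambda_kq(t)-1$ items. Suppose she buys $m$ items with $m+1\le\lambda_kq(t)$, and consider the $m+1$ cheapest items instead.

- They are affordable, because concavity gives $u_j(q)\ge q/t$ on $[0,q(t)]$.
- They raise her payment by at most $1/t$.
- They raise her value by more than $\sigma/t$, because the slope of $u_j$ exceeds $\sigma/t$ on $(0,q(t))$.

She strictly prefers them, which proves the claim.

Since $u_j(q)-q$ decreases for $q\ge q(t)$, her normalized gain is at most $G(t)+1/K$. The type with $j=\ell$ has normalized gain at most $S_\ell\le G(t)$. Together these types contribute at most $F_\ell(G(t)+1/K)$, where $F_\ell=1/G(r_\ell)$.

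Averaging over all scales, every item price list has weighted gain at most
$$\mathcal G=\max_{1\le j\le J}\frac{G(r_j-2\delta)}{G(r_j)}+F_J\Big(\frac1K+\frac1{K\delta}+\frac1{T\delta}\Big).$$
Let $K,T\to\infty$ and then $\delta\to0$. This gives $\mathcal G\to1$. By Lemma 4.1, item prices cannot beat $(1+C^*)/V^*$.

**Evaluating the ratio.** Put $F=1/G$. As $J\to\infty$, the weight $f_1$ tends to $F(s)-F_0$. The remaining terms form a Riemann–Stieltjes sum, so
$$\alpha V^*-C^*\to\alpha+(\alpha-s)w(s)\big(F(s)-F_0\big)+\int_s^\alpha(\alpha-t)w(t)F'(t)\,dt.$$
On $[s,\alpha]$ we have $-\frac{d}{dt}\big[(\alpha-t)w(t)\big]=w(t)h(t)$ and $w(t)F(t)=1/(1-t)$. Integrating by parts, the limit equals
$$\alpha-\frac{\alpha-s}{1-\sigma}+\int_s^\alpha\frac{h(t)}{1-t}\,dt=\frac{s(1-s)}{1-\sigma}+\int_s^\alpha\frac{h(t)}{1-t}\,dt=1,$$
by (3). Since $V^*\ge1$, it follows that $(1+C^*)/V^*\to\alpha$. ∎

### 4.2 Arbitrary Pricing Rules

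Against bundle prices, we use values spaced so widely that no discount can attract an insensitive agent to a lower good.

**Lemma 4.3.** *Let $\sigma\in[0,1)$ and $\pi\in(0,1]$. Consider budget-free agents whose sensitivity has a fixed law, is independent of the valuation, and is at most $\sigma$ with probability at least $\pi$. Let $V_k,S_k,f_k$ for $0\le k\le J$ be positive numbers with $S_k\le V_k$. Suppose that $V_{k-1}\le(1-\sigma)V_k$ and $S_k\le S_{k-1}$ for $k\ge1$, and that*
$$\sum_{j\le k}f_j\big(\pi S_k+(1-\pi)S_j\big)\le1\qquad\text{for all }k.\tag{5}$$
*Then, even for unit-demand valuations, pricing rules cannot beat*
$$1-\frac{\sum_jf_jS_j-1}{\sum_jf_jV_j}.$$

*Proof.* We may assume that $V_{k-1}<(1-\sigma)V_k$, by multiplying each $V_k$ by $(1+\eta)^k$ and letting $\eta\to0$ at the end.

There are goods $0,\dots,J$, and good $k$ has cost $V_k-S_k$. The *top* of a nonempty bundle is its largest good. Valuation $j$ has weight $f_j$. It assigns value $V_k$ to a bundle with top $k\ge j$, and value $0$ to all other bundles. Its target is one copy of good $j$.

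Fix any price list. Let $k$ be the largest index such that some bundle with top $k$ has price at most $V_k$. If there is none, no agent obtains any value. Otherwise:

- An agent with $j>k$ obtains no value, so her gain is at most $0$.
- An agent with $j\le k$ has gain at most $S_j$.
- If $j\le k$ and her sensitivity is at most $\sigma$, that bundle gives her objective at least $(1-\sigma)V_k$. This exceeds the value of every bundle with a smaller top, and larger tops are unaffordable. She therefore buys a bundle with top $k$, and her gain is at most $S_k$.

By (5), the weighted gain is at most $1$. Apply Lemma 4.1 with $\mathcal V=\sum_jf_jV_j$ and $\mathcal C=\mathcal V-\sum_jf_jS_j$. ∎

**Theorem 4.4.** *Let $\varepsilon,\pi\in(0,1]$. Consider budget-free agents whose sensitivity has a fixed law, is independent of the valuation, and is at most $1-\varepsilon$ with probability at least $\pi$. Even with two goods and unit-demand valuations, pricing rules cannot beat*
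$$1-\frac{\pi\varepsilon}{(\sqrt\pi+\sqrt\varepsilon)^2}.$$
*Consequently, for $\sigma=1-\varepsilon\in(0,1)$, the loss for budget-free agents with sensitivities in $[\sigma,1]$ lies between $1+\varepsilon/(1+2\sqrt\varepsilon)$ and $1/\alpha(\sigma)$. Both bounds are $1+\varepsilon-(2+o(1))\varepsilon^{3/2}$ as $\varepsilon\to0$.*

*Proof.* Put $x=\sqrt{\pi\varepsilon}$. Apply Lemma 4.3 with $J=1$ and
$$V_0=S_0=f_0=1,\qquad V_1=\frac1\varepsilon,\qquad S_1=\frac\pi{x+\pi},\qquad f_1=x.$$
Both inequalities in (5) are equalities, and
$$\frac{f_0S_0+f_1S_1-1}{f_0V_0+f_1V_1}=\frac{x\pi\varepsilon}{(x+\pi)(x+\varepsilon)}=\frac{\pi\varepsilon}{(\sqrt\pi+\sqrt\varepsilon)^2}.$$
For the consequence, take $\pi=1$ and sensitivity exactly $\sigma$. The upper bound is Corollary 3.4, and its expansion is Lemma 2.1. ∎

## 5 Stochastic Objectives

Fix $\pi\in(0,1)$ and put $\beta=1-\pi^{1/(1-\pi)}$. Call an instance *$\pi$-mixed* if every agent, conditional on her capped valuation $\hat v$, is a budget-free utility maximizer with probability at least $1-\pi$. With the remaining probability, her sensitivity and budget are arbitrary.

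**Theorem 5.1.** *For $\pi$-mixed instances, both conclusions of Theorem 3.2 hold with $a=\beta$, and pricing rules cannot beat $\beta$. Thus the loss is exactly $1/\beta$. The lower bound holds for unit-demand valuations. It holds whether the exceptional agents are budget-free value maximizers or utility maximizers with budgets.*

*Proof.* **Upper bound.** Let $\theta$ have density $\pi(1-t)^{\pi-2}$ on $(0,\beta)$. This integrates to $1$, because $(1-\beta)^{1-\pi}=\pi$.

Fix $\hat v$ and a cost function $c$, and put $U(t)=\max_y(t\hat v(y)-c(y))$. This function is nonnegative and piecewise linear, with $U(0)=0$. Outside finitely many $t$, every maximizer has capped value $U'(t)$. Fix such a $t$, a maximizer $y$, and the prices $p=c/t$. Note that $y$ is affordable.

Let $z$ be the choice of any agent with capped valuation $\hat v$, and let $\gamma$ be her sensitivity. We claim that $\hat v(z)\ge U'(t)$. Otherwise $\hat v(z)<\hat v(y)$, so $v(z)=\hat v(z)$. Optimality of $z$ then gives
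$$\gamma\big(p(y)-p(z)\big)\ge v(y)-v(z)\ge\hat v(y)-\hat v(z)>0.$$
Since $\gamma\le1$, the outcome $z$ also maximizes $\hat v-p$. Its capped value is then $U'(t)$, a contradiction.

Affordability gives $c(z)\le t\hat v(z)$, so every agent has gain at least $(1-t)U'(t)$. A budget-free utility maximizer has gain exactly $(1-t)U'(t)+U(t)$. Conditional on $\hat v$, the expected gain is therefore at least
$$\int_0^\beta\pi(1-t)^{\pi-2}\big[(1-t)U'(t)+(1-\pi)U(t)\big]dt=\Big[\pi(1-t)^{\pi-1}U(t)\Big]_0^\beta=U(\beta).$$
Hence $\theta$ is $\beta$-good.

**Lower bound.** Let the sensitivity be $0$ with probability $\pi$ and $1$ otherwise. Put $F(t)=(1-t)^{-\pi}$ and $r_k=k\beta/J$. Apply Lemma 4.3 with $\sigma=0$ and
$$V_k=1,\qquad S_k=1-r_k,\qquad f_0=1,\qquad f_k=F(r_k)-F(r_{k-1})\quad(k\ge1).$$
The sum $\sum_{j\le k}f_j(r_k-r_j)$ is a left Riemann sum of the increasing function $F$ on $[0,r_k]$. So the left side of (5) is at most
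$$(1-r_k)F(r_k)+(1-\pi)\int_0^{r_k}F(t)\,dt=1.$$
We have $\sum_jf_jV_j=F(\beta)$. As $J\to\infty$,
$$\sum_jf_jS_j\to(1-\beta)F(\beta)+\int_0^\beta F(t)\,dt=(1-\beta)F(\beta)+1.$$
The bound of Lemma 4.3 therefore tends to $\beta$.

For the version with budgets, keep $V_k=1$ unperturbed. Replace each value maximizer by a utility maximizer with budget $1$ and value $2(k+1)$ for each good $k\ge j$. Her capped valuation is unchanged. An affordable bundle with top $k\ge j$ gives her utility at least $2k+1$, while smaller tops give at most $2k$. She again buys the largest affordable top, so the proof of Lemma 4.3 applies. ∎

Finally, let all agents be budget-free. Let each sensitivity $\gamma$ be drawn from a finitely supported law $\Pi$ on $[0,1]$, independently of the valuation. Define the Ky Fan distance from $1$ as
$$\kappa=\min\{t\ge0:\Pr[\gamma<1-t]\le t\}.$$

**Theorem 5.2.** *For every such law $\Pi$, the loss lies between $1+\kappa/4$ and $1+2\kappa$.*

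*Proof.* The lower bound is trivial if $\kappa=0$. Otherwise $\Pr[\gamma<1-t]>t$ for all $t<\kappa$, so $\Pr[\gamma\le1-\kappa]\ge\kappa$. Theorem 4.4 with $\pi=\varepsilon=\kappa$ gives loss at least $1/(1-\kappa/4)\ge1+\kappa/4$.

For the upper bound, fix $v$ and prices $p$, and put $u=\max_y(v(y)-p(y))\ge0$. A maximizer is affordable, so the agent's choice $z$ satisfies $v(z)-\gamma p(z)\ge u$. In particular, $v(z)\ge u$.

If $\gamma\ge1-\kappa$, then $v(z)-p(z)\ge u-\kappa v(z)$. In all cases $v(z)-p(z)\ge0$. Averaging over $\gamma$ gives
$$\mathbb E[v(z)-p(z)]\ge(1-\kappa)u-\kappa\,\mathbb E[v(z)]\ge u-2\kappa\,\mathbb E[v(z)].$$
Put $a=1/(1+2\kappa)$ and $p=c/a$. The inequality then says that the constant $\theta=a$ is $a$-good. Theorem 3.2 completes the proof. ∎

For example, fix the mean sensitivity at $1-\varepsilon$. A deterministic sensitivity gives loss $1+\Theta(\varepsilon)$, and so does a sensitivity in $\{0,1\}$. If instead the sensitivity is $1-\sqrt\varepsilon$ with probability $\sqrt\varepsilon$, and $1$ otherwise, the loss is $1+\Theta(\sqrt\varepsilon)$.

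## 6 Conclusion

For budget-free agents, the factor $2-\sigma$ against the optimal online algorithm can be lowered at every intermediate sensitivity. We found its exact replacement for item prices in large markets, and its expansion near $\sigma=1$ for all pricing rules. For $\pi$-mixed instances we found the exact loss over all pricing rules.

It remains open whether bundle prices can beat $\alpha(\sigma)$ at a fixed $\sigma\in(0,1)$. The proof of Theorem 4.2 uses the fact that sorted item prices are monotone, and this has no counterpart for bundle prices.

## References

- [Ala14] S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM J. Comput.*, 2014.
- [AV10] M. Armstrong and J. Vickers. A model of delegated project choice. *Econometrica*, 2010.
- [BBM08] M.-F. Balcan, A. Blum and Y. Mansour. Item pricing for revenue maximization. *EC*, 2008.
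- [BHK+24] K. Banihashem, M. Hajiaghayi, D. Kowalski, P. Krysta and J. Olkowski. Power of posted-price mechanisms for prophet inequalities. *SODA*, 2024.
- [CC23] J. Correa and A. Cristi. A constant factor prophet inequality for online combinatorial auctions. *STOC*, 2023.
- [CKK+25] R. Colini-Baldeschi, S. Klumper, T. Kroll, S. Leonardi, G. Schäfer and A. Tsikiridis. Smoothness meets autobidding: Tight price of anarchy bounds for simultaneous first-price auctions. arXiv:2506.20908.
- [CTT19] S. Chawla, Y. Teng and C. Tzamos. Buy-many mechanisms are not much better than item pricing. *EC*, 2019.
- [DFKL20] P. Dütting, M. Feldman, T. Kesselheim and B. Lucier. Prophet inequalities made easy: Stochastic optimization by pricing nonstochastic inputs. *SIAM J. Comput.*, 2020.
- [DMZ22] Y. Deng, V. Mirrokni and H. Zhang. Posted pricing and dynamic prior-independent mechanisms with value maximizers. *NeurIPS*, 2022.
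- [FGL15] M. Feldman, N. Gravin and B. Lucier. Combinatorial auctions via posted prices. *SODA*, 2015.
- [FLP19] D. Fotakis, K. Lotidis and C. Podimata. A bridge between liquid and social welfare in combinatorial auctions with submodular bidders. *AAAI*, 2019.
- [Hua26] Z. Huang. How many prices suffice? Pricing in multi-unit combinatorial prophet inequalities. arXiv:2611.35365.
- [JS26] Z. Jiang and S. Skoulakis. Revenue guarantee of anonymous pricing for mixed bidders: Bridging value and utility maximizers. arXiv:2606.30162.
- [KMRS26] T. Kroll, C. MacRury, R. Reiffenhäuser and S. M. Sundaram. An efficient 1/4-competitive prophet inequality for subadditive combinatorial allocations. arXiv:2612.11643.
- [KR26] T. Kroll and R. Reiffenhäuser. Generalized prophet inequalities for online auctions. arXiv:2609.39887.
- [KVV90] R. Karp, U. Vazirani and V. Vazirani. An optimal algorithm for on-line bipartite matching. *STOC*, 1990.
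- [ST13] V. Syrgkanis and É. Tardos. Composable and efficient mechanisms. *STOC*, 2013.

## A Missing Proofs

### Proof of Lemma 2.1

For $a\in[\sigma,1)$, write $s=\sqrt{\sigma a}$ and
$$I(a)=\int_s^a\frac{t^2-s^2}{t(1-t)}\,dt.$$
Put $\varepsilon=1-\sigma$.

**Existence and uniqueness.** We have $I(\sigma)=0$, and $I(a)\to\infty$ as $a\to1$. The integrand vanishes at $t=s$, so
$$I'(a)=\frac{a-\sigma}{1-a}-\sigma\int_s^a\frac{dt}{t(1-t)}\ge\frac{a-\sigma}{1-a}-\frac{\sigma(a-s)}{s(1-a)}=\frac{a-s}{1-a}\ge0.$$
The function $\varepsilon(1-a)$ is positive and strictly decreasing. Hence there is exactly one root.

**Comparison with $2-\sigma$.** For $t\ge s$ we have $t-s\le(t^2-s^2)/t\le2(t-s)$. Therefore
$$\frac{(a-s)^2}{2\varepsilon}\le I(a)\le\frac{(a-s)^2}{1-a}.\tag{6}$$
Take $a=1/(1+\varepsilon)$. Then $1-a=\varepsilon a$ and $a-s=a(1-\sqrt{1-\varepsilon^2})<a\varepsilon^2$. By (6), $I(a)<a\varepsilon^3<\varepsilon(1-a)$. Hence $\alpha>1/(1+\varepsilon)=1/(2-\sigma)$.

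**The expansion.** Take $a=\alpha$ and put $\Delta=\alpha-\sigma$. We have $I(\alpha)\le\varepsilon^2$, and $\alpha-s\ge\Delta/2$ by the AM–GM inequality. The left side of (6) then gives $\Delta=O(\varepsilon^{3/2})$.

As $\varepsilon\to0$, it follows that $1-t=(1+o(1))\varepsilon$ and $(t+s)/t=2+o(1)$, uniformly on $[s,\alpha]$. Also $\alpha-s=(1+o(1))\Delta/2$. Equation (1) becomes
$$(1+o(1))\frac{\Delta^2}{4\varepsilon}=(1+o(1))\,\varepsilon^2.$$
Thus $\Delta=(2+o(1))\varepsilon^{3/2}$, and
$$1/\alpha=1+\varepsilon-\Delta+O(\varepsilon^2)=2-\sigma-(2+o(1))(1-\sigma)^{3/2}.\qquad∎$$
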